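\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Deciding Positive Almost-Sure Termination of Rational Polynomial Random Walks with Nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding PAST of Polynomial Random Walks}
\institute{}
\maketitle

\begin{abstract}
A probabilistic loop may stop with probability one (AST) and still fail to have a finite expected runtime (PAST). In a polynomial random walk, each iteration adds a randomly chosen polynomial in the loop counter to a variable, until that variable is no longer positive. Winkler and Kov\'acs proved PAST for two-branch walks whose degree exceeds the degree of the drift and a threshold depending on the branching probability.

We replace this sufficient condition by an exact one, for a larger class in which an adversary picks, in every iteration, one of finitely many finite distributions over polynomials. For programs with rational data, we prove that PAST is decidable. If every distribution has at most two outcomes, the criterion is explicit, holds for real coefficients too, and can be checked in polynomial time on densely encoded rational input. With three outcomes the problem is coNP-hard. The difficult programs reduce to a scale-free gambling game. We show that every such game with rational data has either a semialgebraic ranking certificate or a finite certificate of infinite expected runtime.
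\end{abstract}

\section{Introduction}

The runtime of a probabilistic program is random, so termination comes in several strengths. Almost-sure termination (AST) asks that the runtime be finite with probability one. Positive almost-sure termination (PAST) asks that its expectation be finite. For general programs with nondeterminism, PAST is $\Pi^1_1$-complete~\cite{MS}. \emph{This paper gives a necessary and sufficient condition for PAST, and a decision procedure, for nondeterministic random walks with rational data whose steps are polynomials in the loop counter.}

Winkler and Kov\'acs~\cite{WK} introduced these walks without nondeterminism. Their step is $q_1(n)\oplus_p q_2(n)$, meaning $q_1(n)$ with probability $p$ and $q_2(n)$ otherwise. They prove PAST when the degree $d$ of the walk exceeds both the degree of the mean step and a threshold $d_{\min}(p)$, which they bound numerically. They leave nondeterminism and hardness to future work, and report that no ranking supermartingale (RSM)~\cite{CS} had been found for their leading example.

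For walks without nondeterminism, more can be read off the probability literature. The work of Denisov, Sakhanenko and Wachtel~\cite{DSW} on independent steps gives the tail exponent $d+\frac12$, and hence the threshold $\frac12$ for all $0<p<1$. We claim no novelty for this value. An adversary, however, makes the steps dependent, and it changes the answer.

\begin{figure}
\begin{algorithmic}
\State $n\gets0$;\quad $y\gets1$
\While{$y>0$}
 \State $n\gets n+1$
 \State \textbf{either} $y\gets y-n+3\ \oplus_{1/2}\ y+n+5$ \quad\textbf{or}\quad $y\gets y-\sigma$
\EndWhile
\end{algorithmic}
\caption{The example of~\cite{WK}, shifted by one, with a second action ($\sigma>0$).}\label{fig:ex}
\end{figure}

In Figure~\ref{fig:ex}, each action is PAST on its own, and the second one only decreases $y$. Yet the program is PAST if and only if $\sigma>1$. For $\sigma=1$, the adversary can descend until $y$ is almost zero and then flip the coin once. With probability $\frac12$ this roughly doubles the runtime, as in the St.~Petersburg game.

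\paragraph{Our approach.}
We compare two exponents of a program. The \emph{speed} $s$ says that the slowest action moves $y$ by about $n^s$ in $n$ iterations. The \emph{lift} $\ell$ says that a single step can raise $y$ by about $n^\ell$. If $\ell<s$, the slowest action determines the tail of the runtime. If $\ell>s$, the adversary can make every moment infinite. If $\ell=s$, the leading coefficients and the probabilities matter, and we pass to a game on the rescaled variable $y/n^s$. This game has a continuum of positions. Our main technical step shows that its optimality equation has a solution with only finitely many waiting intervals.

\paragraph{Our contributions.} We prove the following results.\footnote{All proofs are in the Appendix.}
\begin{itemize}
\item We bound the tail of the stopping time for dependent steps of polynomial size and small drift. The method gives a closed-form RSM for the example of~\cite{WK}. We also show that every rational gambling game has one of two certificates (Section~\ref{sec:aux}).
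\item We characterize PAST of nondeterministic polynomial random walks that have rational data, or at most two outcomes per action. When $\ell\ne s$ we determine which moments of the runtime are finite (Section~\ref{sec:prw}).
\item For rational, densely encoded programs, PAST is decidable. It is in polynomial time with two outcomes per action, and coNP-hard with three (Section~\ref{sec:dec}).
\end{itemize}

\section{Growing Steps and Gambling Games}\label{sec:aux}

This section studies the two kinds of processes to which Section~\ref{sec:prw} reduces programs. The letters $c,C$ denote positive constants that may change from line to line. We write $\E(X;E)$ for $\E(X\mathbf 1_E)$.

\subsection{Tail Bound for Growing Steps}

Our supermartingales are built from two monomials. The first decreases because of the variance, and dominates at small heights. The second decreases with time, and dominates at large heights.

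\begin{lemma}[Drift]\label{lem:drift}
Let $0<\gamma<1$, $\kappa>0$ and $\Psi(w,n)=w^\gamma+wn^{-\kappa}$. There is $c>0$ such that for all $n\ge1$, $w>0$, $\mu\ge0$, and every random variable $\Delta$ with $|\Delta|\le w/2$ and $\E\Delta\le\mu$,
\[
\E\Psi(w+\Delta,n+1)-\Psi(w,n)\le\mu(w^{\gamma-1}+n^{-\kappa})-c\big(w^{\gamma-2}\E\Delta^2+wn^{-\kappa-1}\big).
\]
\end{lemma}

\begin{theorem}[Tail bound]\label{thm:tail}
Let $d\ge0$ be real, $s=d+\frac12$, $\alpha<s$ and $L,n_0\ge1$. Let $(Y_n)$ be adapted to $(\mathcal F_n)$, with $Y_{n_0}\le L$, and let $T=\inf\{n:Y_n\le0\}$. Suppose that for all $n\ge n_0$, on $\{T>n\}$, the step $X=Y_{n+1}-Y_n$ satisfies
\[
|X|\le Ln^d,\qquad \E(X^2\mid\mathcal F_n)\ge n^{2d}/L,\qquad \E(X\mid\mathcal F_n)\le Ln^{\alpha-1}.
\]
Then $\Pp(T>n)\le Cn^{-s}$ for $n\ge1$, where $C$ depends only on $d,\alpha,L,n_0$.
\end{theorem}

\begin{example}[An explicit RSM]
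Consider Figure~\ref{fig:ex} with its first action only. At the loop head put $m=n+2$ and $w=y+m$. An iteration maps $(w,m)$ to $(w+5\pm m,\,m+1)$. We claim that
\[
V=w^{2/3}+w/\sqrt m+9\max\{0,\,162^3-m\}
\]
is an RSM. Let $z=w+5$ and $u=zm^{-3/2}$. The guard gives $w\ge m$, so $w$ stays positive. By the binomial series, the average of $(z\pm m)^{2/3}$ is at most $z^{2/3}-u^{-4/3}/9$. Since $m\ge2$, the first two terms of $V$ change in expectation by at most
\[
\Big(\tfrac{10}3m^{-1/3}-\tfrac19u^{-4/3}\Big)+\Big(5m^{-1/2}-\tfrac14u\Big)\le9m^{-1/3}-\tfrac19 .
\]
This is at most $-\frac1{18}$ for $m\ge162^3$. For smaller $m$ the third term drops by $9$. So $V\ge0$ decreases in expectation by at least $\frac1{18}$ in every iteration.\qed
\end{example}

\subsection{Gambling Games and Their Certificates}

A \emph{gamble} is a random variable $\xi$ with finitely many values in $\mathbb R\cup\{-\infty\}$, such that $\E\xi\le0$ and $\Pp(\xi<0)>0$. A \emph{game} consists of an exponent $\beta\in(0,1]$ and finitely many gambles, at least one of which takes a positive value.

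The intended reading is as follows. A player at position $x\ge1$ wants to make a clock run as long as possible. She may gamble, which takes no time and moves her to $x+\xi$. She may also wait, which moves her to a chosen $x'\in[1,x)$ and multiplies the clock by $(x/x')^\beta$. Play ends below $1$. Formally we need only the next definition.

\begin{definition}[Certificates]\label{def:cert}
A \emph{ranking certificate} is a function $v:[-\infty,\infty)\to[1,\infty)$ such that
\begin{description}
\item[(R1)] $v(x)=1$ for $x<1$;
\item[(R2)] $v(x)/x^\beta$ is nondecreasing on $[1,\infty)$ and eventually constant;
\item[(R3)] $\E v(x+\xi)\le v(x)$ for all $x\ge1$ and all gambles $\xi$.
\end{description}
A \emph{divergence certificate} is a finite nonempty set $S\subset[1,\infty)$, partitioned into gambling points and waiting points, together with $h:S\to(0,\infty)$, extended by $0$ below $1$, such that
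\begin{description}
\item[(D1)] each gambling point $x$ has a gamble $\xi$ with $x+\xi\in S\cup[-\infty,1)$ and $h(x)\le\E h(x+\xi)$;
\item[(D2)] each waiting point $x$ has a gambling point $x'<x$ with $h(x)\le(x/x')^\beta h(x')$.
\end{description}
\end{definition}

For simple gambles it is enough to examine the position $x=1$.

\begin{lemma}[Gambles with one loss]\label{lem:one}
Suppose that every gamble with a positive value has only one negative value (possibly $-\infty$). Let $\Lambda(\xi)=\E((1+\xi)^\beta;\xi\ge0)$. If $\Lambda(\xi)<1$ for all gambles, there is a ranking certificate. Otherwise there is a divergence certificate.
\end{lemma}

\paragraph{\bf On the existence of certificates.}
With several negative values, it may pay to gamble at a height where some of the losses are survivable, so position $1$ no longer suffices. The next theorem covers all rational games, including those exactly on the boundary between the two behaviors.

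\begin{theorem}[Existence of certificates]\label{thm:cert}
Suppose that $\beta$ and all finite values of the gambles are rational. Then the game has a semialgebraic ranking certificate or a divergence certificate.
\end{theorem}

\section{Polynomial Random Walks with Nondeterminism}\label{sec:prw}

\subsection{Programming Model}

An \emph{action} is a finite list of polynomials in $\mathbb R[n]$, its \emph{outcomes}, with positive probabilities summing to one. A \emph{polynomial random walk} $\PP$ consists of an initial value $y_0$ and a finite nonempty set of actions, and runs as in Figure~\ref{fig:model}. It is \emph{binary} if each action has at most two outcomes. It is \emph{rational} if $y_0$, the coefficients and the probabilities are rational. The programs of~\cite{WK} are the binary ones with a single action.

\begin{figure}
\begin{algorithmic}
\State $n\gets0$;\quad $y\gets y_0$
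\While{$y>0$}
 \State $n\gets n+1$
 \State \textbf{choose} an action and sample an outcome $q$ of it
 \State $y\gets y+q(n)$
\EndWhile
\end{algorithmic}
\caption{Polynomial random walk with nondeterminism.}\label{fig:model}
\end{figure}

A \emph{scheduler} chooses each action, possibly at random, knowing all earlier actions and outcomes. Let $Y_n$ be the value of $y$ after $n$ iterations and $T=\inf\{n:Y_n\le0\}$. The program is AST if $\Pp(T<\infty)=1$ for every scheduler, and PAST if $\E T<\infty$ for every scheduler.

Let $\bar y_n=y_0+\sum_{k=1}^n\max_q q(k)$, where $q$ ranges over all outcomes of all actions. We call $\PP$ \emph{live} if $\bar y_n>0$ for all $n\ge0$.

\begin{definition}[Speed and lift]
The \emph{degree} $d$ of an action is the largest degree of its outcomes. The action is \emph{rising}, \emph{balanced} or \emph{falling} if the coefficient of $n^d$ in its mean is positive, zero or negative, respectively. An action whose outcomes are all zero counts as rising.

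A balanced action has speed $d+\frac12$ and a falling action has speed $d+1$. If no action is rising, the \emph{speed} $s$ of $\PP$ is the least speed of its actions. The \emph{lift} $\ell$ is the largest degree of an outcome with positive leading coefficient, or $-\infty$ if there is none.
\end{definition}

\subsection{The Game of a Critical Walk}

Call $\PP$ \emph{critical} if it is live, has no rising action, and $\ell=s$. Then $s$ is a positive integer. Actions of degree less than $s$ exist, and all of them are falling of degree $s-1$. We call them \emph{waiting actions}. Let $-\sigma<0$ be the largest leading coefficient among their means.

Every other action defines the gamble
\[
\xi=\lim_{n\to\infty}\frac{s\,q(n)}{\sigma n^s},
\]
where $q$ is its random outcome. Outcomes of degree above $s$ give $-\infty$. These gambles, with $\beta=1/s$, form the \emph{game of $\PP$}. The state $(y,n)$ corresponds to the position $1+sy/(\sigma n^s)$.

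The game ignores lower-order terms and the randomness of the waiting actions. The next two lemmas show that these do not affect PAST, although no inequality in Definition~\ref{def:cert} is strict.

\begin{lemma}[Soundness of ranking certificates]\label{lem:rank}
If the game of a critical walk has a ranking certificate, then $\E T$ is bounded uniformly over all schedulers.
\end{lemma}

\begin{lemma}[Soundness of divergence certificates]\label{lem:div}
If the game of a critical walk has a divergence certificate, then $\E T=\infty$ for some scheduler.
\end{lemma}

\subsection{Characterizing the Stopping Time and PAST}

\begin{theorem}[PAST of polynomial random walks]\label{thm:main}
Let $\PP$ be a polynomial random walk. If $\PP$ is not live, then $T$ is bounded by a constant. If $\PP$ is live and has a rising action, it is not AST. If $\PP$ is live and has no rising action, then it is AST and the following hold.
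\begin{enumerate}
\item If $\ell<s$ and $s$ is an integer, then $\Pp(T>n)\le Ce^{-cn}$ uniformly over schedulers. So $\PP$ is PAST.
\item If $\ell<s$ and $s$ is not an integer, then $\Pp(T>n)\le Cn^{-s}$ uniformly over schedulers, and $\Pp(T>n)\ge cn^{-s}$ for some scheduler. So for $r>0$, the moment $\E T^r$ is finite for all schedulers iff $r<s$, and $\PP$ is PAST iff $s>1$.
\item If $\ell>s$, then some scheduler has $\E T^r=\infty$ for all $r>0$.
\item If $\ell=s$ and $\PP$ is rational or binary, then $\PP$ is PAST iff its game has a ranking certificate. For binary $\PP$, this holds iff
\begin{equation}\label{eq:crit}
p^s\Big(1+\frac{sb}\sigma\Big)<1
\end{equation}
for every outcome with leading term $bn^s$, $b>0$, where $p$ is its probability.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{WK}, for $0<p<1$, concerns one balanced action of sufficiently large degree. Item~2 gives PAST for any finite set of balanced actions of a common degree $d\ge1$, whatever the probabilities. Table~\ref{tab} compares the tail exponents.

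\begin{table}
\centering
\caption{Exponent of $\Pp(T>n)$ for one balanced action. Columns 3 and 4 are from~\cite{WK}.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
degree & $p$ & bound in \cite{WK} & measured in \cite{WK} & exact\\\hline
1&0.5&$-1.1189$&$-1.508$&$-1.5$\\
2&0.5&$-1.8639$&$-2.442$&$-2.5$\\
3&0.001&$-1.359$&$-3.562$&$-3.5$\\\hline
\end{tabular}
\end{table}

\begin{example}[Thresholds]
Figure~\ref{fig:ex} is live and has $s=\ell=1$. Condition~\eqref{eq:crit} reads $\frac12(1+1/\sigma)<1$, that is, $\sigma>1$.

Next take $y_0>0$, $d\ge1$, and the two actions $n^d\oplus_p(-\frac p{1-p}n^d)$ and $-n^{d-1}$. This program is PAST iff $p<(1+d)^{-1/d}$. Under nondeterminism, therefore, the degree threshold does depend on $p$, and it tends to infinity as $p\to1$.\qed
\end{example}

\section{Decision Procedure and Hardness}\label{sec:dec}

We now take rational programs as input. Numbers are written in binary, and polynomials densely, as lists of all their coefficients.

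\paragraph{\bf The procedure.}
Test liveness, look for a rising action, and compute $s$ and $\ell$. Theorem~\ref{thm:main} then gives the answer directly, unless the program is critical and not binary. In that case, search in parallel for the two certificates of Theorem~\ref{thm:cert}, using a decision procedure for the first-order theory of the reals.

\begin{theorem}[Decidability and hardness]\label{thm:dec}
For rational polynomial random walks, encoded as above:
\begin{enumerate}
\item AST is decidable in polynomial time;
\item PAST is decidable;
\item PAST is decidable in polynomial time for binary programs and for non-critical programs;
\item PAST is coNP-hard, even if all degrees are at most two, one action has three outcomes, and all other actions have at most two.
\end{enumerate}
\end{theorem}

\section{Related Work}

The closest work is~\cite{WK}, from which we take the model and the questions. Its proof also works with rounds of geometrically growing length, as ours of Lemma~\ref{lem:div} does. Aurzada and Baumgarten~\cite{AB} found the exponent $d+\frac12$ for polynomially weighted sums. Denisov, Sakhanenko and Wachtel~\cite{DSW} obtain exact asymptotics for independent steps under the Lindeberg condition, with moving boundaries. For one balanced action their results are more precise than item~2 of Theorem~\ref{thm:main}, but they do not cover adaptive schedulers. Related tail results for martingales with bounded jumps are in~\cite{LN}. Bounding passage times by fractional powers is a classical method~\cite{AIM}, of which Theorem~\ref{thm:tail} is a time-dependent instance.

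Our programs of degree zero are solvency games~\cite{BKSV}. Their qualitative termination is analyzed in~\cite{BBEKW}, using~\cite{DKL}, and their optimal strategies in~\cite{GLMOW}. The cases $\ell\ge s$ cannot occur in degree zero. Condition (R3) is the superharmonicity familiar from gambling theory~\cite{DS}. The cell-by-cell analysis behind Theorem~\ref{thm:cert} resembles that of one-clock priced timed games~\cite{BLMR}, where the value functions are piecewise affine. Ours need not be, and finiteness comes from strict concavity instead.

PAST is decidable for constant probability programs~\cite{GGH}, and universal PAST for loops with two commuting diagonalizable linear updates~\cite{MG}. Neither class has nondeterminism. Automated but incomplete proof rules for polynomial loops are given in~\cite{MBKK}. The invariant synthesis of~\cite{SWKO} takes finiteness of runtime moments as an input, which is the kind of information that Theorem~\ref{thm:main} provides.

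\section{Conclusions}

We characterized and decided PAST for rational polynomial random walks with nondeterminism, and showed that a third outcome takes the problem from polynomial time to coNP-hardness. Three questions remain open for critical walks. We give no complexity upper bound in the non-binary case. We do not determine their other moments. Finally, we have not proved Theorem~\ref{thm:cert} for arbitrary real values.

\appendix
\section{Appendix}

\subsection{Correctness of the Tail Bound}

\begin{proof}[of Lemma~\ref{lem:drift}]
Apply $(1+u)^\gamma\le1+\gamma u-cu^2$, valid for $|u|\le\frac12$, with $u=\Delta/w$. For the second monomial use $n^{-\kappa}-(n+1)^{-\kappa}\ge cn^{-\kappa-1}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tail}]
Increasing $\alpha$, assume $d<\alpha<s$. Put $W_n=Y_n+4Ln^d$, $\gamma=\alpha/s$ and $\kappa=s-\alpha$. For large $n$, on $\{T>n\}$, the step $\Delta$ of $W$ has $|\Delta|\le W_n/2$, conditional mean at most $Cn^{\alpha-1}$, and conditional second moment at least $cn^{2d}$. With $\zeta=W_n/n^s$, Lemma~\ref{lem:drift} bounds the drift of $\Psi(W_n,n)$ by
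\[
n^{\alpha-1}\big[Cn^{\alpha-s}(\zeta^{\gamma-1}+1)-c(\zeta^{\gamma-2}+\zeta)\big].
\]
Both $\zeta^{\gamma-1}$ and $1$ are at most $\zeta^{\gamma-2}+\zeta$. So the drift is at most $-cn^{\alpha-1}$ from some time $N$ on. On $\{T>N\}$, the process $W$ stays positive up to and including time $T$. Hence for $m\ge N$, on $\{T>m\}$,
\begin{equation}\label{eq:sum}
\E\Big(\sum_{m\le n<T}n^{\alpha-1}\Bigm|\mathcal F_m\Big)\le C\,\Psi(W_m,m).
\end{equation}
Summing the drift of $W$ and using~\eqref{eq:sum} at time $N$ gives
\begin{equation}\label{eq:mean}
\E(W_m;T>m)\le C\qquad(m\ge N).
\end{equation}
Now take expectations in~\eqref{eq:sum}, and use~\eqref{eq:mean} and H\"older's inequality:
\[
m^\alpha\,\Pp(T>2m)\le C\big(\Pp(T>m)^{1-\gamma}+m^{\alpha-s}\big).
\]
Thus $u_m=m^s\Pp(T>m)$ satisfies $u_{2m}\le C(u_m^{1-\gamma}+1)$, and is bounded along $m=2^jN$. Monotonicity of $\Pp(T>m)$ finishes the proof.\qed
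\end{proof}

\subsection{Existence of Certificates}

\begin{proof}[of Lemma~\ref{lem:one}]
If $\Lambda(\xi)\ge1$, take $h(x)=x^\beta$, the gambling point $1$, and the waiting points $1+b$ for the positive values $b$ of $\xi$.

Otherwise let $\Lambda=\max_\xi\Lambda(\xi)<1$ and $G=1/(1-\Lambda)$. Put $v(x)=Gx^\beta$ for $x\ge1$ and $v(x)=1$ for $x<1$. If $\xi\le0$ always, (R3) follows from monotonicity. If $x+\xi\ge1$ always, it follows from Jensen's inequality. In the remaining case the only negative value of $\xi$ leads below $1$. As $x+b\le x(1+b)$ for $b\ge0$, we get $\E v(x+\xi)\le1+G\Lambda x^\beta\le v(x)$.\qed
\end{proof}

For a given game, let $A$ be the largest modulus of a finite value of a gamble, and $p_0$ the least probability of a value. For $B\ge1+A/p_0$ put $\xi^B=\max\{\xi,-B\}$, which changes only the value $-\infty$. Then
\begin{equation}\label{eq:high}
\E\xi^B\le0,\qquad \E\max\{x+\xi^B,1\}^\beta\le x^\beta\quad\text{for }x\ge B.
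\end{equation}
Indeed, by Jensen's inequality it suffices that $\E\max\{\xi^B,1-x\}\le0$. If $\xi$ is finite, this expectation is $\E\xi$. Otherwise it is at most $A-p_0(B-1)$.

\begin{proof}[of Theorem~\ref{thm:cert}]
Choose a rational $\delta>0$ such that all finite values lie in $\delta\mathbb Z$. Put $x_k=1+k\delta$ and fix $B=x_K\ge1+A/p_0$. The \emph{cells} are the intervals $[x_k,x_{k+1})$, $k\ge0$.

\smallskip\noindent\emph{Step 1: a fixed point.}
Call a function $f$ on an interval \emph{regular} if it is $1$-Lipschitz and $f(x)+(1-\beta)x^2/2$ is convex. Constants are regular, and so is $ax^\beta$ on $[1,\infty)$ for $0\le a\le1$. Regularity is preserved by translations, convex combinations, finite maxima and uniform limits.

Moreover, a continuous $f$ is regular if near each interior point it has a regular minorant that agrees with it at that point. For then $f(x)+(1-\beta)x^2/2$ has a local supporting line at each interior point, so it is convex, and $|f'|\le1$ wherever $f'$ exists.

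Let $\mathcal H$ be the set of functions $h$ on $[-\infty,\infty)$ with the following properties:
\begin{itemize}
\item below $1$, the function $h$ equals a constant $\lambda\in[0,1]$;
\item $g(x)=h(x)/x^\beta$ is nondecreasing on $[1,\infty)$, takes values in $[0,1]$, and is constant on $[B,\infty)$;
\item $h$ is regular on each cell.
\end{itemize}
This set is nonempty and convex. By the Arzel\`a--Ascoli theorem it is compact for the supremum norm on $[-\infty,B]$. For $h\in\mathcal H$ define
\[
H(x)=\max_\xi\E h(x+\xi),\qquad \hat g(x)=\sup_{1\le z\le\min\{x,B\}}\frac{H(z)}{z^\beta},\qquad \rho=\max\{1,\hat g(B)\}.
\]
Let $h^+(x)=x^\beta\hat g(x)/\rho$ for $x\ge1$, and $h^+(x)=\max\{0,1-\hat g(B)\}$ for $x<1$.

A value of a gamble shifts a cell onto a cell, or entirely below $1$. So $H/\rho$ is regular on each cell. On a cell below $B$, the function $h^+$ is continuous and $h^+\ge H/\rho$. At an interior point where this inequality is strict, $\hat g$ is locally constant, so locally $h^+=ax^\beta$ with $a\in[0,1]$. By the criterion above, $h^+\in\mathcal H$.

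The map $h\mapsto h^+$ is continuous, so Schauder's theorem gives a fixed point $h$. It satisfies
\begin{equation}\label{eq:fix}
\rho\,g(x)=\sup_{1\le z\le\min\{x,B\}}H(z)/z^\beta\qquad(x\ge1),
\end{equation}
and either (i) $\lambda>0$ and $\rho=1$, or (ii) $\lambda=0$ and $g(B)=1$.

In case (i), $h(1)\ge\Pp(\xi<0)\lambda+\Pp(\xi\ge0)h(1)$ gives $h(1)\ge\lambda$. In case (ii), a gamble with a positive value gives $\rho h(x)\ge p_0h(x+\delta)$ on $[1,B]$, so $h(1)>0$. In both cases $g>0$, and $h$ is nondecreasing and right-continuous. So $H$ is upper semicontinuous, and the supremum in~\eqref{eq:fix} is attained.

Let $\tau(x)$ be the least $z\ge1$ with $g(z)=g(x)$. Any maximizer $z$ in~\eqref{eq:fix} has $g(z)=g(x)$. Therefore
\begin{equation}\label{eq:contact}
\tau(x)=x\quad\Longrightarrow\quad x\le B\ \text{ and }\ \rho h(x)=H(x).
\end{equation}
A \emph{plateau} is a level set of $g$ with more than one point. It is an interval containing its left endpoint, which we call its \emph{start}. We have $\tau(x)=x$ at the starts and outside the plateaus.

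\smallskip\noindent\emph{Step 2: there are finitely many plateaus.}
Every start lies in $[1,B]$. If $\beta=1$, then $h$ is convex on each cell. If $h(x)=ax$ on a subinterval, then $h(x)\ge ax$ on the whole cell. So at most one plateau starts in each cell.

Now let $\beta<1$. Write $g_k(t)=g(x_k+t)$ for $0\le t<\delta$, extended continuously to $t=\delta$. Fix $t^*\in[0,\delta]$ and an open interval $J\subset(0,\delta)$ with endpoint $t^*$. We show that, after shrinking $J$ towards $t^*$, no plateau starts in any $x_k+J$. By compactness of $[0,\delta]$, this proves the step.

Let $I$ be the set of $k\ge0$ such that $x_k+t$ lies in a plateau for $t\in J$ arbitrarily close to $t^*$. It contains all $k\ge K$. Shrink $J$ so that $x_k+J$ meets no plateau for $k\notin I$. By regularity, $g_k'(t)$ has a limit as $t\to t^*$ through the points of $J$ where it exists. For $k\in I$ this limit is $0$, so
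\begin{equation}\label{eq:flat}
g_k(t)=g_k(t^*)+o(|t-t^*|)\qquad(k\in I,\ t\in J).
\end{equation}

Fix $t\in J$. By~\eqref{eq:contact}, the values $h(x_k+t)$, $k\notin I$, solve the Bellman equations of a finite Markov decision process with discount factor $1/\rho\le1$. This process stops at indices in $I$ and below $1$, and its transitions do not depend on $t$. Every policy stops almost surely, since $K$ consecutive downward moves force a stop. Such equations have a unique solution, namely the maximum of the values of the finitely many stationary deterministic policies~\cite{BT}.

Write $\mathbf g(t)=(g_j(t))_{j\in I}$. It follows that for $k\in I$ with $k<K$, the quantity $H(x_k+t)/(\rho(x_k+t)^\beta)$ is the maximum of finitely many expressions $\Phi(t,\mathbf g(t))$, where
\[
\Phi(t,\mathbf a)=\frac{\nu\lambda+\sum_{j\in I}\nu_ja_j(x_j+t)^\beta}{(x_k+t)^\beta}.
\]
Here $\nu,\nu_j\ge0$ are the discounted stopping probabilities after one forced gamble. They do not depend on $t$, and only finitely many are nonzero. Also $\nu_k<1$, because with positive probability all moves go down. By~\eqref{eq:fix} and~\eqref{eq:contact},
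\begin{equation}\label{eq:tight}
\Phi(t,\mathbf g(t))\le g_k(t),\quad\text{with equality for some $\Phi$ if }\tau(x_k+t)=x_k+t.
\end{equation}
Call $\Phi$ \emph{active} if equality holds for $t\in J$ arbitrarily close to $t^*$. Shrink $J$ so that equality occurs only for active $\Phi$.

Let $\Phi$ be active and put $\psi(t)=\Phi(t,\mathbf g(t^*))$. By~\eqref{eq:flat}, $\psi(t^*)=g_k(t^*)$ and $\psi'(t^*)=0$. In the variable $u=1/(x_k+t)$,
\[
\psi=\nu\lambda u^\beta+\sum_{j\in I}\nu_jg_j(t^*)\big(1+(j-k)\delta u\big)^\beta .
\]
Since $\nu_k<1$ and $g_k(t^*)>0$, some term other than the constant term $j=k$ is nonzero. Each such term has negative second derivative in $u$. Together with $\psi'(t^*)=0$, this gives $\psi''(t^*)<0$.

\emph{Suppose $J$ lies to the left of $t^*$.} By~\eqref{eq:flat}, the partial derivative of an active $\Phi$ in its first argument, at $(t,\mathbf g(t))$, is $\psi'(t)+o(|t-t^*|)$. After shrinking $J$ it is positive. If a plateau started at $x_k+t$ with $t\in J$, then $k\in I$, $k<K$, and some active $\Phi$ would give equality in~\eqref{eq:tight}. For $t'$ slightly larger than $t$,
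\[
g_k(t')\ge\Phi(t',\mathbf g(t'))\ge\Phi(t',\mathbf g(t))>g_k(t).
\]
This contradicts the start of a plateau.

\emph{Suppose $J$ lies to the right of $t^*$.} Shrink $J$ so that $\psi(t)<\psi(t^*)$ on $J$ for all active $\Phi$. Let $t_1\in J$ and $\theta=\max_{j\in I}g_j(t_1)/g_j(t^*)$. Suppose that $\theta>1$ and that it is attained at $k$, so $k<K$. Write $\tau(x_k+t_1)=x_k+t$, where $t^*<t\le t_1$. For some active $\Phi$,
\[
\theta g_k(t^*)=g_k(t)=\Phi(t,\mathbf g(t))\le\theta\psi(t)<\theta g_k(t^*),
\]
which is absurd. So every $g_k$ with $k\in I$ is constant on $J$, and no plateau starts in any $x_k+J$.

\smallskip\noindent\emph{Step 3: the certificates.}
In case (i), let $v=h/\lambda$. Then (R1) and (R2) hold. Condition (R3) follows from~\eqref{eq:fix} for $x\le B$. For $x\ge B$ it follows from~\eqref{eq:high} and $h(z)\le g(B)\max\{z,1\}^\beta$.

On each of the finitely many plateaus, $h$ is a constant times $x^\beta$. For each $t\in[0,\delta)$, the remaining values $h(x_k+t)$ are the unique solution of the equations~\eqref{eq:contact}, by the Bellman argument above. As $\beta$ is rational, this defines the graph of $h$ by a first-order formula with real parameters. So $v$ is semialgebraic.

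In case (ii), let $S$ consist of the points of $[1,B+A]$ congruent modulo $\delta$ to the start of a plateau. This set is finite and nonempty. Declare $x\in S$ a gambling point if $\tau(x)=x$. Then (D1) follows from~\eqref{eq:contact} and $\rho\ge1$. For the other points, (D2) holds with $x'=\tau(x)$.\qed
\end{proof}

\subsection{Correctness of the Characterization}

We let $\mathcal F_n$ contain the history up to time $n$ and the action chosen for iteration $n+1$. Two observations are used repeatedly.

\emph{Raising steps.} If outcomes are replaced by pointwise larger functions of $n$, then running the same actions with the same random choices cannot decrease $T$. So bounds that hold for all schedulers of the raised program also hold for $\PP$.

\emph{Greedy runs.} If $\PP$ is live, then by always choosing an action with a largest outcome, a scheduler reaches $Y_m=\bar y_m$ and $T>m$ with positive probability. If $\ell\ge0$, then $\bar y_m\ge cm^{\ell+1}$ for large $m$.

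In the next two proofs we rescale $y$ so that $\sigma=s$, and put $Z_n=Y_n+n^s$.

\begin{proof}[of Lemma~\ref{lem:rank}]
Choose $B\ge1+A/p_0$ such that $v(x)=Gx^\beta$ for $x\ge B$, where $G\ge1$. Raise each outcome $q$ of degree above $s$ to $\max\{q(n),-Bn^s\}$, which equals $-Bn^s$ for large $n$. This replaces $\xi$ by $\xi^B$. Condition (R3) survives: nothing changes for $x\le B$, and~\eqref{eq:high} applies for $x\ge B$. So we may assume that all gambles are finite.

We first smooth $v$. Let $\eta=1/(4G)$, take a smooth probability density $\varphi$ supported in $[\eta,2\eta]$, and put $f(x)=\int v(x+u)\varphi(u)\,du$. Then $f\ge1$ is nondecreasing, and $f'$, $f''$ are bounded. For $x\ge1-\eta$, (R2) and (R3) give
\[
\E f(x+\xi)\le f(x),\qquad f'(x)\ge\frac{f(x)}{s(x+2\eta)},\qquad f(x)\le G(x+2\eta).
\]
Hence $f(x)-sxf'(x)\le2\eta G=\frac12$ there. Let
\[
F(z,n)=n\big(f(z/n^s)-1\big)\ge0.
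\]
Then $\partial F/\partial n\le-\frac12$ whenever $z/n^s\ge1-\eta$.

Let $n$ be large and $T>n$. Then $x=Z_n/(n+1)^s\ge1-\eta$. With $D=(Z_{n+1}-Z_n)/(n+1)^s$ we get
\[
F(Z_{n+1},n+1)-F(Z_n,n)\le-\tfrac12+(n+1)\big(f(x+D)-f(x)\big).
\]
A waiting action has $|D|\le C/n$ and $\E D\le C/n^2$. By Taylor's formula, the drift of $F$ is then at most $-\frac12+C/n$. Any other action has $|D-\xi|\le C/n$, so the drift of $F$ is at most $C$.

To absorb this constant, let $W_n=Y_n+Ln^s$ with $L\ge1$ large. Apply Lemma~\ref{lem:drift} with $\gamma=1/(2s)$, $\kappa=s-\frac9{10}$ and $\mu=Cn^{s-1}$. The drift of $\Psi(W_n,n)$ is at most $Cn^{-1/10}$ for every action. A non-waiting action has $\E\Delta^2\ge cn^{2s}$. With $\zeta=W_n/n^s\ge1$, the drift is then at most
\[
Cn^{-1/10}-c\big(n^{1/2}\zeta^{-2}+\zeta n^{-1/10}\big)\le Cn^{-1/10}-cn^{1/10},
\]
as one sees by comparing $\zeta$ with $n^{1/5}$.

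So from a fixed time $N$ on, the nonnegative quantity $F(Z_n,n)+\Psi(W_n,n)$ has drift at most $-\frac14$ until termination, under every action. Its value at time $N$ is bounded, and therefore so is $\E T$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:div}]
\emph{A round of the game.} Start at a gambling point $x$, and apply the gambles of (D1) until the position $U$ is a waiting point or is below $1$. Any $|S|$ consecutive downward moves end the round, so its length has a geometric tail. By optional stopping, $\E h(U)\ge h(x)$. For a waiting point $u$ put $R(u)=(u/u')^{1/s}$, with $u'$ as in (D2), and let $R_0>1$ be the least such value. Then
\begin{equation}\label{eq:round}
\E\big(R(U)h(U');U\ge1\big)\ge h(x).
\end{equation}

\emph{A round of the program.} Call a run \emph{ready for $x$ at time $n$} if $T>n$ and $Z_n\ge(x+n^{-1/4})n^s$. From such a state, with $n$ large, the scheduler plays the actions that correspond to a round of the game from $x$. It updates the game position using the outcomes it observes. The round fails if it ends below $1$ or needs more than $n^{1/4}$ gambles.

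Otherwise each step equals $\xi n^s+O(n^{s-3/4})$. The accumulated error is $O(n^{s-1/2})$, which is less than the margin $n^{s-1/4}$. So the run survives, and $Z_{n_1}\ge Un^s$ at the time $n_1\le n+n^{1/4}$ when gambling ends.

The scheduler then plays a waiting action whose mean has leading coefficient $-s$, until time
\[
n'=\lfloor R(U)(1-n^{-1/5})n\rfloor\ge\sqrt{R_0}\,n .
\]
In this phase the steps of $Z$ are independent, of size $O(n^{s-1})$ and with mean $O(n^{s-2})$. By Kolmogorov's inequality, with probability $1-O(n^{-1/2})$ we have $Z_k\ge(U-n^{-1/4})n^s$ for all $n_1\le k\le n'$. In that event the round \emph{succeeds}, and for these $k$,
\[
\frac{Z_k}{k^s}\ge U'\,\frac{1-n^{-1/4}}{1-n^{-1/5}}\ge U'+n^{-1/4}.
\]
So the run survives and is ready for $U'$ at time $n'$. By~\eqref{eq:round} and the geometric tail,
\begin{equation}\label{eq:gain}
\E\big(n'h(U');\text{success}\big)\ge(1-Cn^{-1/5})\,n\,h(x).
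\end{equation}

\emph{Iteration.} Since $\ell=s$, a greedy run is ready for a gambling point at any sufficiently large time $N_0$. After $j$ successful rounds, the time $N_j$ is at least $R_0^{j/2}N_0$. So the factors in~\eqref{eq:gain} have a product bounded away from zero, and
$\E(N_j;\text{$j$ rounds succeed})\ge c$ for all $j$. Thus $\E(T;T>R_0^{j/2})\ge c$ for all $j$, which forces $\E T=\infty$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $\bar y_n\le0$, then $T\le n$. Assume from now on that $\PP$ is live.

\smallskip\noindent\emph{Rising actions.}
An all-zero action can be played forever. For any other rising action, of degree $d$, let $S_n$ be the sum of its steps at times $1,\dots,n$. By Kolmogorov's strong law, $S_n/n^{d+1}$ tends almost surely to a positive constant. So for some $N$, with positive probability $S_n>0$ for all $n\ge N$. As $\bar y_N\ge S_N$, this event implies $\bar y_N+S_n-S_N>0$ for all $n\ge N$. Hence a greedy run of length $N$, followed by this action, survives forever with positive probability.

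\smallskip\noindent\emph{AST.}
Now assume that no action is rising. For large $n$, the step $X$ of an action of degree $d$ satisfies $|X|\le Cn^d$, $\E X\le Cn^{d-1}$ and $\E X^2\ge cn^{2d}$, and it has a value at most $-cn^d$. Call an iteration \emph{risky} if some outcome of the chosen action would end the run. By L\'evy's conditional Borel--Cantelli lemma, almost every infinite run has finitely many risky iterations, and infinitely many steps that are at most $-c$.

In a non-risky iteration from height $y$ we have $y>cn^d$, so $-1<X/y\le C$. With $\zeta=n^d/y$,
\[
\E\sqrt{y+X}\le\sqrt y\,(1+C\zeta/n-c\zeta^2)\le\sqrt y\,(1+C/n^2).
\]
For each large $m$, consider $\sqrt{Y_n}/\prod_{m\le k<n}(1+C/k^2)$ on $\{T>m\}$, frozen just before the first risky iteration after $m$. It is a nonnegative supermartingale, so it converges. Hence $Y_n$ converges to a finite limit on almost every infinite run. This is incompatible with infinitely many steps at most $-c$, so $\Pp(T=\infty)=0$.

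\smallskip\noindent\emph{Items 1 and 2, upper bounds.}
Write $s=d+1$ or $s=d+\frac12$ with $d$ an integer. Then $\ell\le d$, and all actions have degree at least $d$. A balanced action has an outcome of full degree with positive leading coefficient, so its degree is exactly $d$. In item~1 there is therefore no balanced action.

Outcomes of degree above $d$ have negative leading coefficients. Raise them to $\max\{q(n),-Ln^d\}$, with $L$ so large that the affected actions have mean at most $-n^d$ for large $n$. All steps are now $O(n^d)$. In item~1, all means are eventually at most $-cn^d$, and Azuma's inequality gives $\Pp(T>n)\le Ce^{-cn}$. In item~2, Theorem~\ref{thm:tail} applies with $\alpha=d+\frac14$.

\smallskip\noindent\emph{Item 2, lower bound.}
Here $\ell=d$. Condition on a greedy run reaching $y=\bar y_m\ge cm^{d+1}$, and play one balanced action from then on. Its mean is $O(n^{\alpha-1})$ in absolute value. The constant in~\eqref{eq:sum} comes from the step bounds alone, so it does not depend on $m$. For $n\ge m$,
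\[
\E(Y_n;T>n)\ge\E Y_{n\wedge T}\ge y-C\,\Psi(W_m,m).
\]
Since $\Psi(W_m,m)=o(y)$ as $m\to\infty$, we can fix $m$ so that the right side is at least $y/2$. By Theorem~\ref{thm:tail} and~\eqref{eq:mean}, with constants now depending on $m$,
\[
\E Y_{n\wedge T}^2\le y^2+C\sum_{m\le k<n}\big(k^{\alpha-1}+k^{2d-s}\big)\le Cn^s .
\]
The Cauchy--Schwarz inequality gives $\Pp(T>n)\ge cn^{-s}$.

\smallskip\noindent\emph{Item 3.}
Fix $1<\theta<\ell/s$, and suppose that the run is alive at a large time $n$. Some action gives $Y_{n+1}\ge cn^\ell$ with a fixed probability $p>0$. After it, play an action of speed $s$ until time $m=\lceil n^\theta\rceil$. The absolute means of these steps sum to $O(m^s)$, and their variances to $O(m^{2s})$. As $m^s=o(n^\ell)$, Kolmogorov's inequality shows that the run survives this phase with probability at least $\frac12$.

Iterating after a greedy run of large length $N$ gives $\Pp(T>N^{\theta^j})\ge c(p/2)^j$. So $\E T^r\ge cN^{r\theta^j}(p/2)^j$ for all $j$, and the right side tends to infinity.

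\smallskip\noindent\emph{Item 4.}
By Theorem~\ref{thm:cert} or Lemma~\ref{lem:one}, the game has a certificate of one of the two kinds. Lemmas~\ref{lem:rank} and~\ref{lem:div} give the equivalence. In the binary case, a gamble with a positive value has $\Lambda(\xi)=p(1+sb/\sigma)^{1/s}$, and any other gamble has $\Lambda(\xi)=\Pp(\xi=0)<1$. This yields~\eqref{eq:crit}.\qed
\end{proof}

\subsection{Correctness of the Decision Procedure and Hardness}

\begin{proof}[of Theorem~\ref{thm:dec}]
\emph{Items 1 and 3.}
Real roots of densely encoded rational polynomials can be isolated, and located between consecutive integers, in polynomial time~\cite{BPR}. Do this for all nonzero differences of outcomes. This splits the positive integers into polynomially many intervals, on each of which one outcome is maximal. On each interval, $\bar y_n$ is a polynomial in $n$ that can be computed in polynomial time, and root isolation decides whether it is positive at all integers there. So liveness is decidable in polynomial time. The other tests of Theorem~\ref{thm:main}, including~\eqref{eq:crit}, are rational arithmetic.

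\smallskip\noindent\emph{Item 2.}
Consider a critical walk. For each first-order formula with parameter variables, the statement that some values of the parameters make it the graph of a ranking certificate is a sentence over the reals. So is the existence of a divergence certificate of a given size. Such sentences are decidable by Tarski's theorem~\cite{BPR}. Enumerate both families. By Theorem~\ref{thm:cert} a true sentence is found, and Lemma~\ref{lem:rank} or~\ref{lem:div} gives the answer.

\smallskip\noindent\emph{Item 4.}
Given positive integers $a_1,\dots,a_m\le t$, it is NP-complete to decide whether $t$ is a sum of the $a_i$ with repetitions allowed~\cite{Lue}. Put
\[
\eta=\frac1{100t^2},\quad b_i=\eta a_i,\quad D=\eta t\le\frac1{100},\quad x^*=1+D,\quad M=\frac{(4+2D)x^*}5 .
\]
Take $y_0=1$ and the following actions:
\begin{itemize}
\item the constant $-1$;
\item for each $i$, the action $b_in\oplus_{1-2b_i}(-n^2)$;
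\item the action with outcomes $Mn$, $-Dn$, $-n^2$, of probabilities $\frac12,\frac1{10},\frac25$.
\end{itemize}
This walk is critical, with $s=\sigma=\beta=1$. The choice of $M$ gives
\begin{equation}\label{eq:M}
\tfrac12(1+M/x^*)+\tfrac1{10}(1-2D)=1 .
\end{equation}

Suppose that $D=b_{i_1}+\dots+b_{i_k}$. For $0\le j\le k$, take the gambling point $1+b_{i_1}+\dots+b_{i_j}$, with $h$-value $\prod_{l>j}(1-2b_{i_l})$. Then $h(x^*)=1$ and $h(1)\ge1-2D$. Add the waiting point $x^*+M$, with $h$-value $1+M/x^*$. For $j<k$ use gamble $i_{j+1}$, and at $x^*$ use the three-outcome gamble. By~\eqref{eq:M} this is a divergence certificate, so the walk is not PAST.

Suppose instead that $D$ is not such a sum. Let $\omega(u)$ be the least sum of the $b_i$, possibly empty, that is at least $u$. Then $\omega(D)\le2D$ and $\omega(u)\le b_i+\omega(u-b_i)$. Put $h(x)=xe^{-\omega(x^*-x)}$ for $x\ge1$, and $h=0$ below $1$. It suffices to show that the ratio $r=\E h(x+\xi)/h(x)$ is at most a constant less than $1$, for all $x\ge1$ and all gambles. For then a large multiple of $h$, extended by $1$ below $1$, is a ranking certificate.

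For gamble $i$ we have $r\le(1-2b_i)(1+b_i)e^{b_i}<1$. For the three-outcome gamble at $x<x^*$ we have $r\le\frac12(1+M)e^{2D}<0.93$. At $x=x^*+u$ with $u\ge0$, identity~\eqref{eq:M} gives
\[
r-1=-\frac M{2x^*}\cdot\frac ux+\frac Q{10},\qquad Q=\Big(1-\frac Dx\Big)e^{-\omega(D-u)}-(1-2D).
\]
We use $1-2D\ge e^{-2D-4D^2}$ and $6D^2<\eta$. For $u\le D$ we also have $1-D/x\le e^{-D+2D^2}$.
\begin{itemize}
\item If $u<\eta$, then $\omega(D-u)\ge D+\eta$, because all sums are multiples of $\eta$ different from $D$. So $Q\le e^{-2D+2D^2-\eta}-e^{-2D-4D^2}$, a negative constant.
\item If $\eta\le u\le D$, then $\omega(D-u)\ge D-u$ gives $Q\le u+6D^2\le2u$.
\item If $u>D$, then $Q\le2D$.
\end{itemize}
In the last two cases, $M/(2x^*)\ge0.4$ and $u/x\ge\min\{u,D\}/1.02$ give $r-1\le-\eta/10$. So the walk is PAST exactly when $t$ is not a sum of the $a_i$.\qed
\end{proof}

\end{document}
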